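# A short proof of strong convergence for a subgradient extragradient algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of Ma's strong convergence theorem for an adaptive subgradient extragradient algorithm. The setting is a solvable variational inequality with a monotone Lipschitz mapping in a smooth, 2-uniformly convex Banach space. The proof uses one inequality and one subsequence, and needs neither Maingé's two-case argument nor uniform smoothness. We assume that the step size parameter $\mu$ is smaller than the convexity constant $c\in(0,1]$ of the space. In Hilbert spaces this is the whole range $0<\mu<1$ of the original statement. In every other space a restriction is necessary: we give a counterexample for each $\mu\in(c,1)$.

**MSC:** 47J20; 47J25; 47H05; 65K15

**Keywords:** Variational inequalities; Subgradient extragradient method; Halpern iteration; 2-uniformly convex space; Strong convergence

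## 1 Introduction

Monotone variational inequalities, which go back to Hartman and Stampacchia [1], include convex minimization and convex–concave saddle point problems. Korpelevich's extragradient method [2] solves them with two projections onto the feasible set per step. Censor et al. [3] replaced the second one by a projection onto a half-space. Kraikaew and Saejung [4] obtained strong convergence in Hilbert spaces by adding Halpern's anchoring step [5], and Cai et al. [6] carried this over to 2-uniformly convex, uniformly smooth Banach spaces. Ma [7] combined their method with an adaptive step size of the kind used by Yang et al. [8]. The main result of [7], Theorem 2, asserts that the resulting algorithm converges strongly.

The proof in [7] follows the usual pattern. It estimates the anchoring step in two different ways, and it uses uniform continuity of the duality mapping and of its inverse on bounded sets. It then treats two cases, by the lemmas of Xu [9] and Maingé [10]. The shortest variant known to us moves the two cases into the lemma of Saejung and Yotkaew [11] and keeps the other ingredients. Recent analyses of Halpern-type methods likewise use the two cases [12] or, in finite dimensions, another lemma on real sequences [13].

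In this work, we treat the anchoring step by an exact identity. This gives a single inequality, valid at every feasible point. Boundedness, the vanishing of the residuals and the identification of a weak limit all follow from it. None of the lemmas of [9–11] is needed, and no limit is taken through the duality mapping or its inverse.

One correction to the statement is unavoidable. In [7] the step size parameter is any $\mu\in(0,1)$, and outside Hilbert spaces the theorem is false in that generality. We prove it for $0<\mu<c$, where $c$ is the constant in (4) below, and disprove it for $c<\mu<1$. We do not decide the single value $\mu=c$ when $c<1$.

Section 2 fixes the notation and recalls two elementary facts. Section 3 contains the convergence proof, and Sect. 4 the counterexamples.

## 2 Mathematical preliminaries

Let $X\ne\{0\}$ be a real Banach space with dual $X^*$. We write $\rightharpoonup$ for weak convergence and $t^+=\max\{t,0\}$. Given a nonempty closed convex set $C\subseteq X$ and a mapping $F:X\to X^*$, let $S$ be the set of points $x\in C$ such that

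$$\langle F(x),v-x\rangle\ge0,\quad\forall v\in C. \tag{1}$$

The mapping $F$ is *monotone on $C$* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$.

Throughout, $X$ is *2-uniformly convex*: there is $\kappa>0$ such that $\|\frac{u+w}{2}\|\le1-\kappa\|u-w\|^2$ for all unit vectors $u,w$. We also take $X$ to be *smooth*, which means that the normalized duality mapping $J$ is single valued. This is implicit in [7], where $J$ is used as a mapping to define the algorithm. Then $X$ is reflexive and strictly convex, $J:X\to X^*$ is a bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$ (see [14]).

We use Alber's functional [15], with the arguments ordered as in [7]:

$$\varphi(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2 .$$

It is nonnegative, bounded on bounded sets, and weakly lower semicontinuous in $y$. Expanding both sides gives the three-point identity (cf. [16])

$$\varphi(x,v)=\varphi(x,y)+\varphi(y,v)+2\langle Jy-Jx,v-y\rangle. \tag{2}$$

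For a nonempty closed convex set $K\subseteq X$ and $\xi\in X^*$, the *generalized projection* $P_K\xi$ is the unique minimizer of $\varphi(J^{-1}\xi,\cdot)$ on $K$. Its first-order optimality condition is

$$\langle \xi-JP_K\xi,\ v-P_K\xi\rangle\le0,\quad\forall v\in K. \tag{3}$$

The *convexity constant* of $X$ is

$$c=\inf_{x\ne y}\frac{\varphi(x,y)}{\|x-y\|^2}. \tag{4}$$

In a Hilbert space $\varphi(x,y)=\|x-y\|^2$, so $c=1$. The next two facts are classical, and we include their proofs for completeness.

**Lemma 1** (cf. [17]) *We have $0<c\le1$.*

*Proof* Taking $x=0$ gives $c\le 1$. Write $x=su$ and $y=tw$ with unit vectors $u,w$ and $s,t\ge0$. Since $\langle Ju,w\rangle\le\|u+w\|-1\le1-2\kappa\|u-w\|^2$, we have $\varphi(x,y)\ge(s-t)^2+4\kappa st\|u-w\|^2$. Also $\|x-y\|\le|s-t|+\sqrt{st}\,\|u-w\|$. By the Cauchy–Schwarz inequality, $\|x-y\|^2\le(1+\frac1{4\kappa})\varphi(x,y)$. □

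**Lemma 2** (Minty, cf. [18]) *If $F$ is continuous and monotone on $C$, then*

$$S=\{q\in C:\ \langle F(v),q-v\rangle\le0\ \text{ for all } v\in C\}.$$

*In particular, $S$ is closed and convex.*

*Proof* Monotonicity gives the inclusion $\subseteq$. For the converse, take $v=q+t(w-q)$ with $w\in C$ and $t\in(0,1)$, divide by $t$, and let $t\to0$. □

## 3 Main results

We work under the following hypotheses.

**Assumption 1**

- (a) $X$ is smooth and 2-uniformly convex, and $C\subseteq X$ is nonempty, closed and convex.
- (b) $F:X\to X^*$ is $L$-Lipschitz on $X$, with $L>0$, and monotone on $C$.
- (c) $S\neq\emptyset$.

**Algorithm A** ([7])

(Step 0) Choose $x_0\in X$, $\lambda_0>0$, $\mu\in(0,1)$ and $\{\alpha_n\}\subset(0,1)$. For $n=0,1,\dots$, perform Steps 1–3.

(Step 1) Put $y_n=P_C(Jx_n-\lambda_nF(x_n))$.

(Step 2) With $T_n=\{x\in X:\langle Jx_n-\lambda_nF(x_n)-Jy_n,x-y_n\rangle\le0\}$, put

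$$z_n=P_{T_n}(Jx_n-\lambda_nF(y_n)),\qquad x_{n+1}=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)Jz_n\big).$$

(Step 3) With $s_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2$ and $d_n=2\langle F(x_n)-F(y_n),z_n-y_n\rangle$, put

$$\lambda_{n+1}=\begin{cases}\min\{\mu s_n/d_n,\ \lambda_n\},& d_n>0,\\ \lambda_n,& d_n\le 0.\end{cases}$$

In [7] the algorithm stops when $x_n=y_n$, in which case $x_n\in S$ by (3). We omit this test, so the sequences are always infinite. Note that $C\subseteq T_n$, again by (3).

The following inequality is the only estimate of the iterates that we need.

**Lemma 3** *Let Assumption 1 hold and let $0<\mu<c$. Put $\theta=(c-\mu)/2$ and*

$$r_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2+\|z_n-x_{n+1}\|^2 .$$

*Then $\lambda_n\to\lambda>0$, and there is $N$ such that, for all $n\ge N$ and all $v\in C$,*

$$\begin{aligned}\varphi(x_{n+1},v)\le{}&(1-\alpha_n)\big[\varphi(x_n,v)-\theta r_n-2\lambda_n\langle F(v),y_n-v\rangle\big]\\&+\alpha_n\big[\varphi(x_0,v)-\varphi(x_0,x_{n+1})\big].\end{aligned} \tag{5}$$

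*Proof* Since $d_n\le Ls_n$, the nonincreasing sequence $\{\lambda_n\}$ is bounded below by $\min\{\lambda_0,\mu/L\}$, so it has a limit $\lambda>0$. Step 3 gives $\lambda_{n+1}d_n\le\mu s_n$, and $\lambda_n/\lambda_{n+1}\to1$. Hence there is $N$ such that $\lambda_nd_n\le(c-\theta)s_n$ for $n\ge N$.

Apply (2) twice, using first (3) with $v\in T_n$, and then the fact that $z_n\in T_n$:

$$\begin{aligned}\varphi(x_n,v)&\ge\varphi(x_n,z_n)+\varphi(z_n,v)+2\lambda_n\langle F(y_n),z_n-v\rangle,\\ \varphi(x_n,z_n)&\ge\varphi(x_n,y_n)+\varphi(y_n,z_n)-2\lambda_n\langle F(x_n),z_n-y_n\rangle.\end{aligned}$$

Adding these, and using (4) and monotonicity, we get for $n\ge N$

$$\begin{aligned}\varphi(z_n,v)&\le\varphi(x_n,v)-cs_n+\lambda_nd_n-2\lambda_n\langle F(y_n),y_n-v\rangle\\&\le\varphi(x_n,v)-\theta s_n-2\lambda_n\langle F(v),y_n-v\rangle.\end{aligned} \tag{6}$$

Now write (2) with $y=x_{n+1}$, once for $x=z_n$ and once for $x=x_0$, and add with weights $1-\alpha_n$ and $\alpha_n$. The pairings cancel by the definition of $x_{n+1}$, leaving

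$$\varphi(x_{n+1},v)=(1-\alpha_n)\big[\varphi(z_n,v)-\varphi(z_n,x_{n+1})\big]+\alpha_n\big[\varphi(x_0,v)-\varphi(x_0,x_{n+1})\big]. \tag{7}$$

Inserting (6) and $\varphi(z_n,x_{n+1})\ge\theta\|z_n-x_{n+1}\|^2$ gives (5). □

**Theorem 1** *Let Assumption 1 hold, let $0<\mu<c$, and suppose that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the sequence $\{x_n\}$ of Algorithm A converges strongly to $x^*=P_SJx_0$.*

*Proof* Put $a_n=\varphi(x_n,x^*)$ and $b_n=a_0-\varphi(x_0,x_n)\le a_0$. Since $\langle F(x^*),y_n-x^*\rangle\ge0$, inequality (5) with $v=x^*$ gives

$$a_{n+1}\le(1-\alpha_n)(a_n-\theta r_n)+\alpha_nb_{n+1},\quad n\ge N. \tag{8}$$

Thus $a_n\le\max\{a_0,a_N\}$ for $n\ge N$. By Lemma 1, $\{x_n\}$ is bounded, and it suffices to show that $a:=\limsup_n a_n$ is zero.

*Choice of a subsequence.* For each $t<a$ there are infinitely many $n$ with $\min\{a_n,b_n\}>t$. Otherwise, for every large $n$ we have $a_{n+1}\le t$ or $b_{n+1}\le t$, so that by (8)

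$$(a_{n+1}-t)^+\le(1-\alpha_n)(a_n-t)^+ .$$

As $\sum_n\alpha_n=\infty$, this gives $(a_n-t)^+\to0$, contrary to $t<a$.

We can therefore choose $n_k\uparrow\infty$ with $a_{n_k}\to a$, $\liminf_k b_{n_k}\ge a$ and, by reflexivity, $x_{n_k}\rightharpoonup q$. Weak lower semicontinuity yields

$$\varphi(x_0,q)\le\varphi(x_0,x^*)-a. \tag{9}$$

Since $x^*$ minimizes $\varphi(x_0,\cdot)$ on $S$, it remains to prove that $q\in S$.

*The weak limit is a solution.* Suppose that $m_k\to\infty$ and $a_{m_k+1}\to a$. By (8) and $\alpha_n\to0$,

$$\liminf_k\,(a_{m_k}-\theta r_{m_k})\ge a\ge\limsup_k a_{m_k},$$

so $a_{m_k}\to a$ and $r_{m_k}\to0$. Applying this successively to $m_k=n_k-1,\ n_k-2,\dots$, we get $r_{n_k-j}\to0$ for each fixed $j\ge1$. Hence

$$\|y_{n_k-j}-x_{n_k}\|\le3\sum_{i=1}^{j}\sqrt{r_{n_k-i}}\to0 .$$

Thus $y_{n_k-j}\rightharpoonup q$ for each $j\ge1$, and in particular $q\in C$.

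Fix $v\in C$ and put $\ell_j=\limsup_k\varphi(x_{n_k-j},v)$ for $j\ge0$. Taking $n=n_k-j$ in (5) and letting $k\to\infty$ gives $\ell_{j-1}\le\ell_j-2\lambda\langle F(v),q-v\rangle$ for $j\ge 1$. Summing, we obtain

$$2\lambda j\,\langle F(v),q-v\rangle\le\ell_j-\ell_0\le\sup_n\varphi(x_n,v)<\infty,\quad\forall j\ge1 .$$

Therefore $\langle F(v),q-v\rangle\le0$. By Lemma 2, $q\in S$, and (9) gives $a=0$. □

*Remark 1* If $\lambda_0L<c$, the conclusion holds for every $\mu\in(0,1)$. Indeed, every $\mu\ge\lambda_0L$ produces $\lambda_n\equiv\lambda_0$, so a value $\mu\ge c$ can be replaced by one in $(\lambda_0L,c)$ without changing the iterates. In particular, Theorem 1 covers constant step sizes below $c/L$.

*Remark 2* Several ingredients are borrowed. The bound on $\lambda_n$ and the derivation of (6) are standard [3, 6–8]. The estimate for $(a_n-t)^+$ is the elementary mechanism behind Xu's lemma [9]. Summing at an arbitrary test point $v$ is the device used for ergodic convergence, as in Nemirovski [19]. Blocks of consecutive iterates near an upper limit occur in Suzuki [20]. Lower semicontinuity of the distance to $x_0$ is familiar from hybrid projection methods [21]. Our contribution is to keep both negative terms in (7), and to select one subsequence on which $a_n$ and $b_n$ are large together and follow it backwards.

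## 4 Examples

The examples below show that the bound $c$ in Theorem 1 cannot be increased. They play no part in its proof.

*Example 4.1* Let $X$ be any smooth, 2-uniformly convex space that is not a Hilbert space. Then $c<1$. Indeed, if $c=1$, adding the lower bounds for $\varphi(x,x+y)$ and $\varphi(x,x-y)$ gives $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2\|y\|^2$. Replacing $(x,y)$ by $(x+y,x-y)$ gives the reverse inequality, so the parallelogram law holds.

Let $c<\mu<1$. There are $u\ne w$ in $X$ with

$$\gamma:=\langle Ju-Jw,u-w\rangle\le\mu\|u-w\|^2, \tag{10}$$

since otherwise, for all $x,y$,

$$\varphi(x,y)=2\int_0^1\langle J(x+t(y-x))-Jx,\ y-x\rangle\,dt\ge\mu\|x-y\|^2,$$

contrary to $\mu>c$. Note that $2\gamma=\varphi(u,w)+\varphi(w,u)>0$. Put

$$h=Ju-Jw,\qquad C=X,\qquad F(x)=\gamma^{-1}\langle h,x-w\rangle^+\,h .$$

The mapping $F$ is Lipschitz, and it is monotone because $t\mapsto t^+$ is nondecreasing. We have $F(w)=0$ and $F(u)=h\ne0$, so $w\in S$ and $u\notin S$. Thus Assumption 1 holds.

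Start Algorithm A with $x_0=u$, $\lambda_0=1$ and any $\{\alpha_n\}$. If $x_n=u$ and $\lambda_n=1$, then

$$y_n=J^{-1}(Ju-h)=w,\qquad T_n=X,\qquad z_n=u,\qquad x_{n+1}=u,$$

and $\lambda_{n+1}=\min\{\mu\|u-w\|^2/\gamma,1\}=1$ by (10). Hence $x_n=u\notin S$ for all $n$, and the stopping test $x_n=y_n$ is never met.

*Example 4.2* Let $X=\mathbb R^2$ with the $\ell_{3/2}$ norm, which is 2-uniformly convex and uniformly smooth. For $u=(4,1)$ and $w=(1,4)$ we have $Ju=9^{1/3}(2,1)$ and $Jw=9^{1/3}(1,2)$. Therefore

$$F(x)=\frac{9^{1/3}}{6}\big(x^{(1)}-x^{(2)}+3\big)^+(1,-1),\qquad \frac{\gamma}{\|u-w\|^2}=\frac{6\cdot9^{1/3}}{9\cdot2^{4/3}}<0.56 .$$

With $x_0=u$ and $\lambda_0=1$, the algorithm stays at the non-solution $u$ for every $\mu\in[0.56,1)$.

The discrepancy with [7] arises in the display following (19) of that paper. There $\|x-y\|^2$ is bounded by $\varphi(x,y)$, which amounts to assuming $c=1$.

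## 5 Conclusions

We have derived the strong convergence of Ma's algorithm from the single inequality (5), under Assumption 1 and the conditions $0<\mu<c$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. The proof needs no two-case analysis and no uniform smoothness. The condition on $\mu$ depends only on the space, so the Lipschitz constant still need not be known. It is automatic in Hilbert spaces, and in every other smooth, 2-uniformly convex space convergence to a solution can fail for each $\mu\in(c,1)$.
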